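# Frank-Wolfe Is Near-Optimal under Linear Queries on High-Dimensional Trace-Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many numbers an algorithm must read from a smooth objective to optimize it over the $d\times d$ trace-norm ball or spectrahedron. A query returns one value or one directional derivative of one component, so a gradient-vector product costs $d$ queries. We assume that the components are smooth in the Euclidean norm, that their gradients are bounded in operator norm, and that $d$ exceeds a fixed polynomial in $1/\epsilon$. For a nonconvex average of $n$ components, reaching Frank-Wolfe gap $\epsilon$ takes $\tilde\Theta(d\min\{n^{3/4}\epsilon^{-5/2},\epsilon^{-4}\})$ queries. For convex components, reaching suboptimality $\epsilon$ takes $\tilde\Theta(d\min\{n^{3/4}\epsilon^{-3/2},\epsilon^{-3}\})$ queries. The second term of each minimum gives the complexity of the stochastic problem, even with unlimited sample reuse. The lower bounds hold for all adaptive randomized algorithms. They are attained by the plain Frank-Wolfe method that solves each eigenvector problem from scratch.

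## 1 Introduction

This paper concerns the matrix optimization problem

$$\min_{X\in\Omega}F(X):=\begin{cases}\mathbb E_z[f(X,z)],&\text{(stochastic)}\\ \frac1n\sum_{i=1}^nf_i(X),&\text{(finite-sum)},\end{cases}\tag{1}$$

with smooth, possibly nonconvex components. The domain $\Omega$ is the trace-norm ball $\{X\in\mathbb R^{d\times d}:\|X\|_*\le1\}$ or the spectrahedron $\{X\succeq0:\operatorname{tr}X=1\}$.

These domains are the standard motivation for Frank-Wolfe (FW) methods. A projection may need a full spectral decomposition, whereas linear optimization needs one extreme eigenvector. Reddi, Sra, Póczos and Smola (2016) introduced stochastic and variance reduced FW methods for nonconvex objectives, and asked how tight their rates are. They counted component gradients and linear optimizations separately, as has most later work.

On our domains the two costs interact. An eigenvector is found by repeatedly multiplying the gradient estimate by vectors. A variance reduced estimate involves all $n$ components, even if only a few were evaluated at the current point. Unless it is stored as a $d\times d$ matrix, each multiplication must visit them all. A saving in gradients therefore need not be a saving in work.

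We count instead every number that the algorithm reads from the components. The obvious upper bound is the number of FW iterations times the cost of one eigenvector. This looks wasteful, since consecutive gradients are close. One could try warm starts, recycled Krylov spaces, gradient snapshots, factorized iterates or linear sketches. We show that, in high dimension and for gradients bounded in operator norm, none of these improves the worst case by more than logarithmic factors.

**Main Contributions.** Let $L$ be the smoothness constant, $G$ the operator-norm bound on the gradients, and $\Delta$ the initial suboptimality. Put

$$\mathcal E=\min\Big\{n^{3/4}\sqrt{G/\epsilon},\ G^2/\epsilon^2\Big\},$$

with $n=\infty$ in the stochastic setting. Suppose that $\epsilon\le c\Delta$, $\Delta\le L\le G$ and $d\ge(G/\epsilon)^C$, for universal constants $c,C$. We prove that every algorithm needs at least

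$$c\,d\,\frac{L\Delta}{\epsilon^2}\,\mathcal E\ \text{ queries (nonconvex)},\qquad c\,d\,\frac L\epsilon\,\mathcal E\ \text{ queries (convex)}.$$

FW matches both bounds up to logarithms; see Figure 1. The upper bounds are a routine combination of known tools, and the lower bounds are our contribution. Their main ingredient is Theorem 3, which limits the progress that arbitrary linear measurements can make on many finite-sum linear systems at once.

| Setting | Nonconvex (FW gap) | Convex (suboptimality) |
|---|---|---|
| One component | $d/\epsilon^{5/2}$ | $d/\epsilon^{3/2}$ |
| Finite-sum, $n\le1/\epsilon^2$ | $d\,n^{3/4}/\epsilon^{5/2}$ | $d\,n^{3/4}/\epsilon^{3/2}$ |
| Stochastic, or $n\ge1/\epsilon^2$ | $d/\epsilon^4$ | $d/\epsilon^3$ |

Figure 1: Query complexity of (1), up to logarithms, for $L=G=\Delta=1$ and $d\ge\epsilon^{-C}$. Dividing by $d$ gives the complexity in component gradient-vector products.

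### 1.1 Related Work

Hazan (2008) combined FW with the Lanczos method, which gives $\tilde O(\epsilon^{-3/2})$ products for one convex component. Jaggi (2013) showed that order $1/\epsilon$ linear optimizations are necessary. Lacoste-Julien (2016) proved the $O(1/\epsilon^2)$ iteration bound for nonconvex FW.

Following Hazan and Luo (2016) and Reddi et al. (2016), recursive estimators reached $O(n+\sqrt n/\epsilon^2)$ and $O(1/\epsilon^3)$ gradients in the nonconvex case (Yurtsever et al., 2019). Lower bounds on the number of whole gradients are due to Carmon et al. (2020), Arjevani et al. (2023) and Peng et al. (2026), and for the FW gap to Buzaglo and Kornowski (2026). They do not charge for the eigenvector computation. Our use of a randomly rotated chain follows Carmon et al. An $n^{3/4}$ lower bound for linear-span methods under average smoothness appears in Zhou and Gu (2019).

For a single matrix, matrix-vector lower bounds are known for top eigenspaces (Simchowitz et al., 2018) and linear systems (Braverman et al., 2020; Dereziński et al., 2026). Like Simchowitz et al., we work at the spectral edge of a Gaussian matrix. Kacham and Woodruff (2023) allow general linear measurements and bound the number of adaptive rounds needed for low-rank recovery.

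The matrix in (8) below is a version of the Bethe Hessian (Saade et al., 2014). Its last term plays the role of the Onsager correction in message passing (Bayati and Montanari, 2011).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the trace norm. Let $\operatorname{sym}X=(X+X^\top)/2$. The letters $c,C$ denote positive universal constants. Every component $f$ is differentiable on the ambient space and satisfies

$$\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|,\qquad\|\nabla f(X)\|_{\rm op}\le G,\qquad X,Y\in\Omega.\tag{2}$$

The first condition is the finite-sum assumption of Reddi et al. The second makes $f$ Lipschitz in the trace norm.

**Convergence criteria.** The FW gap is $\mathcal G(X)=\max_{V\in\Omega}\langle\nabla F(X),X-V\rangle$. In the nonconvex setting we are given $X_0$ with $F(X_0)-\min_\Omega F\le\Delta$. An output $X\in\Omega$ is *$\epsilon$-accurate* if $\mathbb E[\mathcal G(X)]\le\epsilon$. The restriction $\Delta\le L$ is mild, because one exact FW step with step size one reaches suboptimality $4L$.

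In the convex setting all components are convex, and $\epsilon$-accurate means $\mathbb E[F(X)]-\min_\Omega F\le\epsilon$.

**Oracle model.** A *query* specifies a component $f$ and a point $X\in\Omega$. It asks either for $f(X)$, or for $\langle\nabla f(X),U\rangle$ with an arbitrary matrix $U$. In the stochastic setting, the algorithm may draw samples and query each of them as often as it likes. Answers are exact, and computation and memory are free. The complexity of an algorithm is its worst-case number of queries.

A product $\nabla f(X)v$ or $\nabla f(X)^\top v$ costs $d$ queries. The model also covers entrywise access, linear sketches, and gradients with respect to low-rank factors of $X$.

**Approximate linear optimization.** We use the following guarantee for finite-sum shift-and-invert. The notation $\tilde O$ hides logarithms of the dimension and of the other parameters.

**Theorem 1** (Garber et al., 2016; in this form, Allen-Zhu and Li, 2018, Sections 1.1.3 and 5). *Let $\bar A$ be the average of $n$ symmetric matrices of operator norm at most $G$, and let $0<\eta\le G$. There is an algorithm that makes $\tilde O(n+n^{3/4}\sqrt{G/\eta})$ products with these matrices and, with probability $1-q$, either correctly reports $\bar A\succeq-\eta I$ or returns a unit vector $v$ with $v^\top\bar Av\le-\eta/2$.*

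Bisection over the shifts $\bar A-\mu I$ then gives a unit $v$ with $v^\top\bar Av\le\lambda_{\min}(\bar A)+2\eta$. This solves linear optimization over the spectrahedron to accuracy $2\eta$. For the ball, apply it to $\left(\begin{smallmatrix}0&\bar A\\\bar A^\top&0\end{smallmatrix}\right)$ and map the output $(u,v)$ to $2uv^\top$.

## 3 Algorithm

Algorithm 1 carries nothing from one iteration to the next except the iterate.

---

**Algorithm 1:** FW $(X_0,N,\{\gamma_t\})$

1. **for** $t=0$ **to** $N-1$ **do**
2. &emsp;Select all components if $n\le G^2/\epsilon^2$. Otherwise draw $\tilde O(G^2/\epsilon^2)$ independent components.
3. &emsp;Let $\bar A_t$ be their average gradient at $X_t$, accessed only through products.
4. &emsp;Use Theorem 1 to find $V_t\in\Omega$ that minimizes $\langle\bar A_t,\cdot\rangle$ to accuracy $\epsilon/16$.
5. &emsp;$X_{t+1}=X_t+\gamma_t(V_t-X_t)$
6. **end for**
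7. **Output:** a uniformly random $X_t$ with $t<N$ (nonconvex), or $X_N$ (convex).

---

**Theorem 2.** *Assume (2) and $\epsilon\le\Delta\le L\le G$. With suitable parameters, Algorithm 1 returns an $\epsilon$-accurate solution after $\tilde O(d\,\mathcal E L\Delta/\epsilon^2)$ queries in the nonconvex setting, and after $\tilde O(d\,\mathcal EL/\epsilon)$ queries in the convex setting.*

*Proof.* Each iteration makes $\tilde O(\mathcal E)$ products. By matrix concentration (Tropp, 2012), we can arrange that $\|\bar A_t-\nabla F(X_t)\|_{\rm op}\le\epsilon/32$ and that line 4 succeeds, except with probability $\epsilon/(16G)$. A failure costs at most $2G$ in the linear objective. Hence $V_t$ minimizes $\langle\nabla F(X_t),\cdot\rangle$ with expected error at most $\epsilon/4$. Smoothness gives

$$\mathbb E[F(X_{t+1})]\le\mathbb E[F(X_t)]-\gamma_t\mathbb E[\mathcal G(X_t)]+\gamma_t\epsilon/4+2L\gamma_t^2.$$

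In the nonconvex setting, take $\gamma_t=\epsilon/(8L)$ and $N=\lceil16L\Delta/\epsilon^2\rceil$, and sum over $t$. In the convex setting, $\mathcal G\ge F-\min F$. With $\gamma_t=2/(t+2)$, induction gives $\mathbb E[F(X_t)]-\min F\le\epsilon/4+8L/(t+2)$ for $t\ge1$. Take $N=\lceil12L/\epsilon\rceil$. ∎

## 4 Linear Systems under Linear Measurements

The following conventions apply from here on. The integer $p$ is large, and $\Lambda=p^{c_0}$. We write $a\lesssim b$ if $a\le\Lambda^Cb$. A scalar or matrix is *negligible*, written $\mathsf o$, if its norm is $\lesssim p^{-c}$. "With high probability" means with negligible failure probability. The exponents $c,C$ never depend on $c_0$. We fix the universal constant $c_0>0$ last, so small that all negligible quantities in the proofs tend to zero.

Let $W_1,\dots,W_n$ be independent $p\times p$ matrices from the Gaussian orthogonal ensemble. Thus $\langle W_i,Q\rangle\sim N(0,2\|Q\|^2/p)$ for symmetric $Q$. A *measurement* returns $\langle W_i,Q\rangle$ for an adaptively chosen pair $(i,Q)$. For $0<\delta\le1/2$, put

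$$W=\frac1{\sqrt n}\sum_iW_i,\qquad r=1-\delta,\qquad\rho(w)=1+r^2-rw.$$

If $1/\delta\le\Lambda$, Lemma 4 shows that $\frac{\delta^2}2I\preceq\rho(W)\preceq5I$ with high probability.

Let $B\in\mathbb R^{p\times k}$ have independent $N(0,1/p)$ entries. The solution $\rho(W)^{-1}B$ of the corresponding $k$ linear systems has squared norm about $k/(1-r^2)$. The next theorem says that $np$ measurements uncover at most about two units of this squared norm. Work done before $B$ arrives does not help.

**Theorem 3.** *Let $n,k,1/\delta\le\Lambda$. A randomized procedure makes at most $\Lambda^8p$ measurements, receives an independent $B$, and makes $J\le\Lambda^8p$ further measurements. It then names at most $p^2$ matrices $V\in\mathbb R^{p\times k}$ with orthonormal columns. With high probability, all of them satisfy*

$$\|V^\top\rho(W)^{-1}B\|\le\sqrt{k+\frac{2J}{np}}+1.$$

*Proof.* We construct a process $\phi$ that represents the known part of the solution. We bound its growth, and then show that further measurements would lead it to the solution.

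**Setup.** Put $K=2k/(1-r^2)$ and $N=\lceil10^4K/\delta^4\rceil$. For the analysis, append $N$ rounds of $npk$ measurements each, to be specified in Step 3. The total number of measurements is $\lesssim p$.

Let $(i_s,Q_s)$ be the $s$th measurement. By Gram-Schmidt, we may assume that the $Q_s$ sharing an index are orthonormal. A redundant measurement is replaced by an arbitrary new one. Then $\xi_s=\sqrt{p/2}\,\langle W_{i_s},Q_s\rangle$ is standard normal given the past. Bessel's inequality, applied to each entry and each index, gives for all matrices $D,\phi$

$$\sum_s\|DQ_s\phi\|^2\le n\|D\|^2\|\phi\|^2.\tag{3}$$

Let $\kappa=p^{-1/8}$. The measurements made before $B$ arrives form block $0$. Divide the others into $\lesssim1/\kappa$ consecutive blocks $1,2,\dots$ of length at most $\kappa p$. Place a block boundary after the $J$th of them and after each appended round. Define

$$\hat W_a=\sqrt{\frac2{np}}\sum_{s\in a}\xi_sQ_s,\qquad S_a=\frac2{np}\sum_{s\in a}Q_s^2,\qquad\phi_1=B,\qquad\phi_{a+1}=\phi_a+r\hat W_a\phi_a\quad(a\ge1).$$

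The subscript $\le b$ denotes a sum over blocks $0,\dots,b$. The matrix $\hat W_{\le b}$ is the conditional mean of $W$ after block $b$. The squares of an orthonormal basis of the symmetric matrices sum to $\frac{p+1}2I$, so $S_{\le b}\preceq(1+1/p)I$. By Lemma 3, with high probability,

$$\|\hat W_0\|+\operatorname{tr}S_0\lesssim1,\qquad\|\hat W_a\|\lesssim\sqrt\kappa,\quad\operatorname{tr}S_a\lesssim\kappa\quad(a\ge1).\tag{4}$$

Suppose that $D$ is determined before block $a$. Lemma 3 and (3) give $\|D(\phi_{a+1}-\phi_a)\|\le\|D\|\|\phi_a\|p^{-1/2}\log p$, except with superpolynomially small probability. The same bound applies to each later block. As long as $\|D\|\lesssim1$ and the $\phi$'s have norm $\lesssim1$, summation gives

$$\|D(\phi_b-\phi_a)\|\lesssim\kappa^3\qquad(b\ge a).\tag{5}$$

If $D$ is determined before $B$ arrives, Lemma 3 also bounds $DB$, and then $\|D\phi_b\|\lesssim\kappa^3$. We use these estimates for polynomially many $D$, so they hold simultaneously with high probability.

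Given the earlier blocks, $\hat W_a^2-S_a$ has mean zero. By Lemma 3 its mean squared norm is $\lesssim\kappa^2$. Let $\mathbf 1_a$ be the indicator of $\|\phi_a\|^2\le K$. Then

$$\sum_{a=1}^b\mathbf 1_a(\hat W_a^2-S_a)\phi_a\qquad\text{and}\qquad\sum_{a=1}^b\mathbf 1_a\phi_a^\top(\hat W_a^2-S_a)\phi_a\tag{6}$$

are martingales with second moments $\lesssim\kappa$. By Doob's inequality, with high probability both are negligible for all $b$.

**Step 1: two identities.** Put $\Gamma_a=\phi_a^\top\phi_a$ and $M_a=\phi_{a+1}^\top S_a\phi_{a+1}$. We claim that, for every $b$, we have $\|\phi_{b+1}\|^2\le K$ and

$$\Gamma_{b+1}=I+r^2\sum_{a=1}^bM_a+\mathsf o,\tag{7}$$

$$(I-r\hat W_{\le b}+r^2S_{\le b})\,\phi_{b+1}=B+\mathsf o.\tag{8}$$

Initially $\Gamma_1=I+\mathsf o$. Suppose that $\|\phi_a\|^2\le K$ for all $a\le b$. By (4), $\|\phi_{b+1}\|\lesssim1$. Expand $\Gamma_{a+1}-\Gamma_a$. The cross terms are $\lesssim\kappa^3$, by (5) with $D=\phi_a^\top$. The remaining term is $r^2\phi_a^\top\hat W_a^2\phi_a$. Sum over $a$ and use (6) to replace $\hat W_a^2$ by $S_a$. Replacing $\phi_a$ by $\phi_{a+1}$ then costs $\lesssim\kappa^{3/2}$ per block. This proves (7).

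By (5), the sum in (7) equals $\phi_{b+1}^\top S_{\le b}\phi_{b+1}+\mathsf o$. Taking traces gives

$$\|\phi_{b+1}\|^2\le k+r^2(1+1/p)\|\phi_{b+1}\|^2+\mathsf o.$$

Hence $\|\phi_{b+1}\|^2\le K$, which closes the induction.

For (8), apply (5) with $D=\hat W_a$, and then the recursion for $\phi$:

$$r\hat W_{\le b}\phi_{b+1}=r\sum_{a=1}^b\hat W_a\phi_{a+1}+\mathsf o=\phi_{b+1}-B+r^2\sum_{a=1}^b\hat W_a^2\phi_a+\mathsf o.$$

By (4), (5) and (6), the last sum is $S_{\le b}\phi_{b+1}+\mathsf o$.

**Step 2: linear growth.** In this step we consider only the $J$ measurements, which form blocks $1,\dots,b_*$. For $s$ in block $a$, put $w_s=\sqrt2\,Q_s\phi_{a+1}\in\mathbb R^{p\times k}$. Then

$$M_a=\frac1{np}\sum_{s\in a}w_s^\top w_s.$$

Let $M=\sum_{a=1}^{b_*}M_a$. Let $\Pi$ be the sum of $\langle w_s,w_t\rangle^2$ over the ordered pairs with $i_s=i_t$ in which the block of $s$ is no later than the block of $t$. We bound $\Pi$ from both sides.

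Fix $t$ in block $b$, and write $\phi=\phi_{b+1}$. Bessel's inequality over the $s$ paired with $t$ gives

$$\sum_s\langle\sqrt2\,Q_s\phi,w_t\rangle^2\le2\|\operatorname{sym}(w_t\phi^\top)\|^2\le\langle w_t^\top w_t,\Gamma_{b+1}\rangle+\|\phi^\top w_t\|^2.\tag{9}$$

By (3), the last term sums to $\lesssim1$ over each block. The first term on the right sums to $\lesssim p$ over all $t$.

For $s$ in block $a\le b$, the matrix $\sqrt2\,Q_s\phi$ differs from $w_s$ by $e_{s,b}=\sqrt2\,Q_s(\phi_{b+1}-\phi_{a+1})$. By (5),

$$\sum_{s\in a}\|e_{s,b}\|^2=np\,\|S_a^{1/2}(\phi_{b+1}-\phi_{a+1})\|^2\lesssim p\kappa^6.$$

Bessel's inequality in $t$ gives $\sum_{t\in b}\langle e_{s,b},w_t\rangle^2\lesssim\|e_{s,b}\|^2$. So the squared errors over all pairs total $\lesssim p\kappa^4$. Sum (9) over $t$, and use the triangle inequality in $\ell^2$ and then (7):

$$\frac\Pi{np}\le\sum_b\langle M_b,\Gamma_{b+1}\rangle+\mathsf o\le\operatorname{tr}M+\sum_{a\le b}\langle M_a,M_b\rangle+\mathsf o=\operatorname{tr}M+\frac12\|M\|^2+\mathsf o.\tag{10}$$

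The last equality holds because $\sum_b\|M_b\|^2\lesssim\kappa$.

For the other side, stack the rows of $w_s$ into a vector $\vec w_s\in\mathbb R^{pk}$, and put $N_i=\sum_{s:i_s=i}\vec w_s\vec w_s^{\top}$. The matrices $N_1,\dots,N_n$ have $np$ diagonal blocks of size $k\times k$ in total, and their average is $M$. Therefore

$$2\Pi\ge\sum_i\|N_i\|^2+\sum_s\|w_s\|^4\ge np\|M\|^2+\frac{(np\operatorname{tr}M)^2}J.\tag{11}$$

The terms in $\|M\|^2$ cancel between (10) and (11). What remains is $(\operatorname{tr}M)^2\le\frac{2J}{np}(\operatorname{tr}M+\mathsf o)$. With (7), this gives

$$\|\phi_{b_*+1}\|^2\le k+\frac{2J}{np}+\mathsf o.\tag{12}$$

**Step 3: reaching the solution.** Let $\phi^{(0)}=\phi_{b_*+1}$, and let $\phi^{(l)}$ be the value of the process after $l$ appended rounds. Round $l+1$ measures all entries of $W_i\phi^{(l)}$ for all $i$. By (5), the increment $\phi^{(l+1)}-\phi^{(l)}$ has negligible inner product with $\phi^{(l)}$. The squared increments thus sum to at most $K+\mathsf o$, and some $l<N$ satisfies

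$$\|\phi^{(l+1)}-\phi^{(l)}\|^2\le K/N+\mathsf o.$$

Let $b$ be the last block of round $l+1$. Complete the measured matrices of each index to an orthonormal basis. Every added matrix annihilates $\phi^{(l)}$. Hence

$$\hat W_{\le b}\phi^{(l)}=W\phi^{(l)},\qquad S_{\le b}\phi^{(l)}=(1+1/p)\phi^{(l)}.$$

Since $\hat W_{\le b}$ is a conditional mean of $W$, Jensen's inequality and Lemma 4 show that $\mathbb E(\|\hat W_{\le b}\|_{\rm op}-3)_+$ is exponentially small for each fixed $b$. With high probability, then, $\|\hat W_{\le b}\|_{\rm op}\le4$ for all $b$, and the matrix in (8) has operator norm at most $7$. It follows from (8) that

$$\|\rho(W)\phi^{(l)}-B\|\le7\sqrt{K/N}+\mathsf o,\qquad\text{so}\qquad\|\phi^{(l)}-\rho(W)^{-1}B\|\le\tfrac12.$$

Each $V$ is determined before the appended rounds, so $V^\top(\phi^{(l)}-\phi^{(0)})$ is negligible by (5). The theorem now follows from (12). ∎

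## 5 Lower Bounds

We can now state the main result.

**Theorem 4.** *There are universal constants $c,C$ with the following property. Let $\Omega$ be the trace-norm ball or the spectrahedron, and let $L\le G$ and $d\ge(G/\epsilon)^C$. Consider (1) under (2), in the stochastic setting or in the finite-sum setting with any $n\ge1$. A randomized algorithm that returns an $\epsilon$-accurate solution on every instance needs at least*

*(a) $c\,d\,\mathcal EL\Delta/\epsilon^2$ queries in the nonconvex setting, if $\epsilon\le c\Delta$ and $\Delta\le L$;*

*(b) $c\,d\,\mathcal EL/\epsilon$ queries in the convex setting, if $\epsilon\le cL$.*

*Both bounds hold even when the components differ only by linear functions.*

The nonconvex instance is a chain of $T\approx\Delta/\epsilon$ links. Each link shows the algorithm a *hint* of rank $k\approx L/\epsilon$. The link opens only near a *target*, and finding the target from the hint amounts to solving $k$ new linear systems.

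Throughout, $p=\lfloor(d-1)/2\rfloor$, $m\ge1$ is an integer, and $\delta=1/(100m)$. We take $T\le k$ and $R=C_0\sqrt k$, where $C_0$ is a large universal constant. We assume that $n,k,R,1/\delta\le\Lambda$.

### 5.1 Hints and Targets

Let $\sigma$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials satisfy $U_{-1}=0$, $U_0=1$ and $wU_l=U_{l+1}+U_{l-1}$. Their generating function is $1/\rho=\sum_{l\ge0}r^lU_l$. Put

$$\vartheta_l=\Big(1-\frac{l+1}m\Big)_+^2\quad(l\ge-1),\qquad u=\sum_{l\ge0}r^l\vartheta_lU_l,\qquad\zeta=\frac1\rho-u,\qquad y=\rho\zeta.$$

Since $\vartheta_{-1}=1$, the recurrence shows that the $l$th coefficient of $y$ is

$$r^l\big[(\vartheta_{l-1}-2\vartheta_l+\vartheta_{l+1})+(1-r^2)(\vartheta_l-\vartheta_{l+1})\big].$$

This lies in $[0,3/m^2]$ and vanishes for $l\ge m$. So $y$ is a polynomial of degree less than $m$. In $L^2(\sigma)$,

$$\|y\|_\sigma\le3m^{-3/2},\qquad\|u\|_\sigma^2\le m-1,\qquad\|\zeta\|_\sigma^2\ge\frac{r^{2m}}{1-r^2}\ge49m.\tag{13}$$

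Define

$$A_i=\frac2{\delta^2}\rho(\sqrt n\,W_i),\qquad A=\frac1n\sum_iA_i=\frac2{\delta^2}\rho(W),\qquad\gamma=\frac2{\delta^2}\frac{\langle y,\zeta\rangle_\sigma}{\|\zeta\|_\sigma^2}.$$

By (13) and the bound $\rho\ge\delta^2$ on $[-2,2]$,

$$2\le\gamma\le\frac{2\|y\|_\sigma}{\delta^2\|\zeta\|_\sigma}\le9000.\tag{14}$$

Obtain the polynomial $\tilde\zeta$ from $\zeta$ by replacing $1/\rho$ with the first $\lceil10\delta^{-2}\log p\rceil$ terms of $\frac15\sum_l(1-\rho/5)^l$. For independent copies $B_1,\dots,B_T$ of $B$, put

$$E_j=\frac{\tilde\zeta(W)B_j}{\|\zeta\|_\sigma},\qquad Y_j=\frac2{\delta^2}\frac{y(W)B_j}{\|\zeta\|_\sigma},\qquad Z_j=\frac{E_jE_j^\top}{\sqrt k},\qquad H_j=\frac{Y_jY_j^\top}{\gamma\sqrt k}.$$

Given $B_j$, the hint $H_j$ can be computed exactly from $(m-1)npk$ measurements. The target $Z_j$ can be computed exactly from at most $\Lambda^6p$ measurements.

**Lemma 1.** *With high probability, the following hold.*

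*(a) $A\succeq I$ and $\|A_i\|_{\rm op}\le Cm^2\sqrt n$.*

*(b) $\|Z_j\|=1+\mathsf o$, $\operatorname{tr}Z_j=\sqrt k+\mathsf o$, $\|H_j\|\le C$ and $\langle H_j,Z_j\rangle=\gamma+\mathsf o$. For $j\ne l$, both $\langle Z_j,Z_l\rangle$ and $\langle H_j,H_l\rangle$ are negligible.*

*(c) The matrix $\Xi_j=Z_j+(A-I)/\sqrt k-H_j$ satisfies $\langle\Xi_j,Z-Z_j\rangle\ge-\mathsf o$ for all $Z\succeq0$ with $\operatorname{tr}Z\le R$.*

*(d) Suppose that a given procedure makes at most $\Lambda^8p$ measurements, receives $B_j$, computes $H_j$, and makes $mnpk$ more measurements. If it names at most $p^2$ symmetric matrices $Z$, then all of them satisfy $\|Z-Z_j\|>1/2$.*

*Proof.* Part (a) follows from Lemma 4. The spectral bounds on $\rho(W)$ show that replacing $\tilde\zeta$ by $\zeta$ changes $E_j$ negligibly. Thus $AE_j=Y_j+\mathsf o$. Lemma 4 and (14) give

$$E_j^\top E_j=I+\mathsf o,\qquad Y_j^\top E_j=\gamma I+\mathsf o,\qquad\|Y_j\|_{\rm op}\le C.$$

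They also show that $E_j^\top E_l$ and $Y_j^\top Y_l$ are negligible for $j\ne l$. This proves (b).

For (c), these relations imply $\Xi_jE_j=\mathsf o$, so $\langle\Xi_j,Z_j\rangle=\mathsf o$. Write a unit vector as $v=E_j\alpha+w$ with $\alpha=(Y_j^\top E_j)^{-1}Y_j^\top v$. Then $Y_j^\top w=0$ and $\|\alpha\|,\|w\|\le C$. Hence

$$v^\top\Xi_jv=w^\top\big(Z_j+(A-I)/\sqrt k\big)w+\mathsf o\ge-\mathsf o.$$

For (d), let $V$ contain the top $k$ eigenvectors of a named $Z$. Theorem 3 with $J=(2m-1)npk$ gives $\|V^\top\rho(W)^{-1}B_j\|\le3\sqrt{mk}$. Lemma 4 and (13) give $\|u(W)B_j\|\le\sqrt{mk}$. Therefore $\|V^\top E_j\|\le\frac47\sqrt k+\mathsf o$.

Let $P=VV^\top$, and let $P'$ be the projector onto the range of $E_j$. Then $P'=\sqrt kZ_j+\mathsf o$ and $\langle P,P'\rangle\le k/3$, so $\|P'-P\|^2\ge4k/3$. The choice of $V$ gives $\langle P,Z\rangle\ge\langle P',Z\rangle$. Consequently,

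$$\tfrac12\|P'-P\|^2=\langle P'-P,P'\rangle\le\langle P'-P,P'-\sqrt kZ\rangle.$$

By Cauchy-Schwarz, $\|Z-Z_j\|\ge1/\sqrt3-\mathsf o>1/2$. ∎

### 5.2 The Nonconvex Chain

Fix smooth functions on $\mathbb R$, each with a compactly supported derivative, as follows.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$.
- $\Theta$ is nondecreasing, equals $0$ on $(-\infty,1]$, and has $\Theta'=1$ on $[2,3]$.
- $\Phi$ is nonnegative and nondecreasing, and has $\Phi'=3$ on $[-1,2]$.
- $\psi$ is concave on $[0,\infty)$, and $\psi(t)=t$ on $[0,10^4]$.
- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/16]$, and equals $0$ on $[1/4,\infty)$.

Let $\nu_1,\dots,\nu_T\in\mathbb R^p$ be uniformly random orthonormal vectors, independent of the $W_i$ and $B_j$. For $x\in\mathbb R^p$ put $x_j=\langle\nu_j,x\rangle$, with the conventions $x_0=3$ and $x_{T+1}=0$. Write

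$$s_j=\Psi(x_{j-1})(1-\Psi(x_j)),\qquad\chi_j=\chi(\|Z-Z_j\|^2).$$

For a large universal constant $\beta$, define

$$
\begin{aligned}
h(x,Z)={}&\frac{\|x\|^2+\|Z\|^2}2+\frac{\langle A-I,Z\rangle}{\sqrt k}\\
&-\sum_{j=1}^T\Big\{s_j\big[\psi(\langle H_j,Z\rangle)+\chi_j\Phi(x_j)\big]+\Psi(x_{j+1})\Phi(x_j)+\beta\Theta(x_j)\Big\}.
\end{aligned}\tag{15}
$$

The component $h_i$ has $A_i$ in place of $A$. The factor $s_j$ selects link $j$. The $\psi$ term then draws $Z$ to the target, where the $\chi_j$ term pushes $x_j$ upwards. The last two terms rule out stationary points at which several links are selected. The feasible set is

$$\mathcal K=\{(x,Z):Z\succeq0,\ 2\|x\|+\operatorname{tr}Z\le R\}.$$

**Lemma 2.** *Suppose that Lemma 1(a)–(c) holds. Then the Hessian of $h$ has operator norm at most $C$ everywhere, and $h(0,0)-\min_{\mathcal K}h\le CT$. Moreover, the FW gap of $h$ over $\mathcal K$ is at least $1/32$ at every feasible point with $x_T<1$.*

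*Proof.* By Lemma 1(b), the linear map $(x,Z)\mapsto(x_j,\langle H_j,Z\rangle)_{j=1}^T$ has bounded norm. Each of its coordinates enters a bounded number of terms in (15), and these terms have bounded derivatives. The supports of the $\chi_j$ are disjoint, because $\|Z_j-Z_l\|=\sqrt2+\mathsf o$. This proves the Hessian bound. The second claim holds because $h(0,0)=0$, $A\succeq I$, and every summand is bounded.

For the gap, call $j$ *unstable* if $\partial_jh:=\langle\nu_j,\nabla_xh\rangle\le-1$. We choose $\beta$ so that $j$ is unstable whenever $x_j\in[2,3]$. If $x_j<2$, then $\Psi'(x_j)=0$, and so

$$\partial_jh\le x_j-\big[s_j\chi_j+\Psi(x_{j+1})\big]\Phi'(x_j).$$

Treating $x_j\le-1$ and $-1<x_j<2$ separately, we obtain

$$x_j<2\ \text{ and }\ s_j\chi_j+\Psi(x_{j+1})\ge1\quad\Longrightarrow\quad j\text{ is unstable}.\tag{16}$$

Let $g=\|\nabla_xh\|$. There are at most $\min\{g^2,T\}\le g\sqrt T$ unstable indices. Suppose that $s_j,s_l\ne0$ with $j<l$. Then $x_j<3$ and $x_{l-1}>2$. Among $x_j,\dots,x_{l-1}$, either some value lies in $[2,3]$, or a value below $2$ is immediately followed by one above $3$. In both cases $[j,l-1]$ contains an unstable index. Hence at most $1+g\sqrt T$ of the $s_j$ are nonzero.

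Each nonzero $s_j$ contributes at least $-C$ to $\langle\nabla_Zh,Z\rangle$. Indeed, $t\psi'(t)$ is bounded, and $\|Z\|\le2$ on the support of $\chi_j$. We also have $\|x-\nabla_xh\|\le C\sqrt T$. Compare $(x,Z)$ with the feasible point $(-\frac R{2g}\nabla_xh,0)$, or with $(0,0)$ if $g=0$. For large $C_0$, the gap is at least

$$\frac{Rg}2-Cg\sqrt T-C(1+g\sqrt T)\ge\frac{Rg}4-C.$$

Suppose now that the gap is less than $1/32$. For large $C_0$ this forces $g<1$, so no index is unstable. By (16) and $x_T<1$, there is a $j$ with

$$x_1,\dots,x_{j-1}>3,\qquad x_j,\dots,x_T<2.$$

Thus $s_j=1$ and all other selectors vanish. Since $\|x\|\le1+C\sqrt T$, the point $(x,Z_j)$ is feasible. Comparing with it gives

$$\frac1{32}>\langle\nabla_Zh,Z-Z_j\rangle\ge\|Z-Z_j\|^2+\langle\Xi_j,Z-Z_j\rangle\ge\|Z-Z_j\|^2-\mathsf o.$$

The middle inequality uses $\chi'\le0$, $\Phi\ge0$, the concavity of $\psi$, and $\psi'(\langle H_j,Z_j\rangle)=1$. It follows that $\chi_j=1$. Then $j$ is unstable by (16), a contradiction. ∎

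### 5.3 Proof of Theorem 4

**The links must be opened in order.** Consider an algorithm that queries values and directional derivatives of the $h_i$, at points with $\|x\|\le R$ and $Z$ symmetric. Count its output as a final query, and suppose that it makes at most $Tmnpk$ queries. We show that its output has $x_T<1$ with high probability.

Let $h_i^{(j)}$ be obtained from $h_i$ by setting $\chi_j=0$ and $x_l=0$ for all $l\ge j$. Apart from the term linear in $W_i$, this function depends only on

$$\nu_1,\dots,\nu_{j-1},\qquad Z_1,\dots,Z_{j-1},\qquad H_1,\dots,H_j.$$

It agrees with $h_i$ on the open set

$$O_j=\{(x,Z):x_l<1\text{ for all }l\ge j,\ \ \|Z-Z_j\|>1/2\}.$$

We simulate the algorithm in $T$ phases of $mnpk$ queries. At the start of phase $j$, if $j>1$, the simulator computes $Z_{j-1}$ and receives $\nu_{j-1}$. It then receives $B_j$ and computes $H_j$. During the phase it answers according to $h_i^{(j)}$. Each answer takes one measurement of one $W_i$.

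The simulator makes at most $\Lambda^8p$ measurements in total. By Lemma 1(d), with high probability every query in phase $j$ has $\|Z-Z_j\|>1/2$. Conditionally on the simulation through phase $j$, each $\nu_l$ with $l\ge j$ is uniform on the unit sphere orthogonal to $\nu_1,\dots,\nu_{j-1}$. A given query therefore has $x_l\ge1$ with probability at most $e^{-cp/R^2}$.

By a union bound, with high probability all queries of every phase $j$ lie in $O_j$. On this event the simulated run coincides with the true run, and the output has $x_T<1$. By Lemma 2, a feasible output has gap at least $1/32$.

**The convex instance.** Take $T=1$ and

$$h_i(x,Z)=\tfrac12\|Z\|^2+\langle(A_i-I)/\sqrt k-H_1,Z\rangle.$$

After $H_1$ is computed, each query takes one measurement. By Lemma 1(c) and (d), a feasible output after at most $mnpk$ queries satisfies, with high probability,

$$h(x,Z)-h(0,Z_1)=\tfrac12\|Z-Z_1\|^2+\langle\Xi_1,Z-Z_1\rangle\ge\tfrac1{10}.$$

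**Embedding and scaling.** For a symmetric $d\times d$ matrix $X$, let $x$ consist of entries $2,\dots,p+1$ of its first column. Let $Z$ be its last $p\times p$ diagonal block, and put $\pi(X)=R\,(x,Z)$.

A positive semidefinite matrix $\left(\begin{smallmatrix}a&x^\top\\x&Y\end{smallmatrix}\right)$ has trace at least $2\|x\|$, and every trace at least this large is attainable. Hence $\pi$ maps the spectrahedron onto $\mathcal K$, and composition with $\pi$ preserves FW gaps. Take $X_0=e_1e_1^\top$, so that $\pi(X_0)=0$.

For a small universal $c_1$, choose

$$k=\Big\lfloor\frac{c_1L}\epsilon\Big\rfloor,\quad T=\Big\lfloor\frac{c_1\Delta}\epsilon\Big\rfloor,\quad n'=\min\Big\{n,\Big\lfloor\Big(\frac{c_1G}\epsilon\Big)^2\Big\rfloor\Big\},\quad m=\Big\lfloor\Big(\frac{c_1G}{\epsilon\sqrt{n'}}\Big)^{1/2}\Big\rfloor,$$

with $T=1$ in the convex case. All four integers are positive. The assumption on $d$ ensures that $p$ is large and that $n',k,R,1/\delta\le\Lambda$. Use the construction with $n'$ components, and put $f_i=40\epsilon\,h_i\circ\pi$.

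The smoothness constant is at most $C\epsilon R^2\le L/4$. In the nonconvex case, the initial suboptimality is at most $C\epsilon T\le\Delta$. Without its term $\langle A_i-I,Z\rangle/\sqrt k$, the function $h_i$ has bounded Hessian and bounded gradient at the origin. So for symmetric $X$ with $\|X\|_*\le1$,

$$\|\nabla f_i(X)\|_{\rm op}\le C\epsilon R^2+C\epsilon R\,\frac{m^2\sqrt{n'}}{\sqrt k}\le Cc_1G\le G/4.$$

If $n'<n<\infty$, divide the $n$ indices into $n'$ groups of nearly equal sizes $n_i$. Give every member of group $i$ the function $f_i$, with $A_i$ multiplied by $n/(n'n_i)\le2$. The average is unchanged, a query still takes one measurement, and the gradient bound holds for small $c_1$. In the stochastic setting, use the uniform distribution on the $n'$ components. The argument above even allows the algorithm to choose its samples.

With probability at least $0.9$, the instance is admissible and the error of the output is at least $40\epsilon/32$. By averaging, some fixed admissible instance has expected error greater than $\epsilon$. This applies to every algorithm that makes fewer than $Tmn'pk$ queries, and

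$$Tmn'pk\ge c\,d\,T\,\frac L\epsilon\,(n')^{3/4}\sqrt{\frac G\epsilon}\ge c\,d\,T\,\frac L\epsilon\,\mathcal E.$$

This proves both parts for the spectrahedron.

For the trace-norm ball, use $f_i(\operatorname{sym}X)-\mu\operatorname{tr}X$ with $\mu=G/4+L/2$. These components satisfy (2). A query to them is a query to $f_i$ at a symmetric point with $\|x\|\le R$, which the simulation permits. Lemma 5 shows that the initial suboptimality is unchanged. It also converts the output into a point of the spectrahedron with no larger error. ∎

**Corollary 1.** *Under the assumptions of Theorem 4, the number of component gradient-vector products needed to solve (1) is $\tilde\Theta(\mathcal EL\Delta/\epsilon^2)$ in the nonconvex setting and $\tilde\Theta(\mathcal EL/\epsilon)$ in the convex setting.*

*Proof.* A product is $d$ queries, and Algorithm 1 uses only products. ∎

## 6 Discussion

Our instances are very favorable to variance reduction. The differences $\nabla f_i-\nabla F$ are constant, so the SVRG estimator has zero variance, and $O(n+L\Delta/\epsilon^2)$ whole gradients suffice. In terms of numbers read, however, they are as hard as any instance in the class, up to logarithms. Variance reduction is useful *within* each eigenvector computation, where it gives the factor $n^{3/4}$. Carrying it *across* iterations gives no further polynomial gain in the worst case.

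Theorem 4 also shows that the eigenvector routine is optimal up to logarithms in high dimension, even among methods that use arbitrary linear measurements. A faster routine, placed in Algorithm 1, would violate the lower bound.

The results have three limitations. First, they need high dimension. The hard instances can be solved after reading $O(nd^2)$ entries of their linear parts and following the chain, so some lower bound on $d$ is unavoidable. We have not optimized its exponent. Second, gradients are bounded in operator norm. Our hard gradients have large Euclidean norm, so Theorem 4 does not cover the Euclidean gradient bound that Reddi et al. assume in their stochastic setting. Third, the model is a black-box one. It does not apply to algorithms that are handed each gradient in an explicit sparse or low-rank form.

# Appendix

The first lemma is a standard martingale bound. The argument follows Pinelis (1994).

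**Lemma 3.** *Let each $\xi_s$ be standard normal given the past. Let $a_s$ be predictable vectors in a Euclidean space, with $\sum_s\|a_s\|^2\le v$. Then $\Pr(\|\sum_s\xi_sa_s\|\ge t)\le2e^{-t^2/(2v)}$.*

*Proof.* The function $q\mapsto\cosh(\lambda\sqrt q)$ is convex. Hence, for vectors $z$ and $a$,

$$\tfrac12\cosh(\lambda\|z+\xi a\|)+\tfrac12\cosh(\lambda\|z-\xi a\|)\le\cosh(\lambda\|z\|)\cosh(\lambda\xi\|a\|),$$

since for given norms the left side is largest when $z$ and $a$ are parallel. Let $z_l=\sum_{s\le l}\xi_sa_s$. It follows that $\cosh(\lambda\|z_l\|)\exp(-\frac{\lambda^2}2\sum_{s\le l}\|a_s\|^2)$ is a supermartingale. Apply Markov's inequality with $\lambda=t/v$. ∎

The next lemma collects the facts about Gaussian matrices that we need.

**Lemma 4.** *For $t\ge0$, $\Pr(\|W\|_{\rm op}\ge2+t)\le2e^{-pt^2/4}$, and the same holds for each $W_i$. Let $f$ be a fixed function with $|f|,|f'|\lesssim1$ on $\{|w|\le2+p^{-1/4}\}$. Let $b,b'\sim N(0,I/p)$ be independent of each other and of $W$. Then, with high probability,*

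$$b^\top f(W)b=\int f\,d\sigma+\mathsf o,\qquad b^\top f(W)b'=\mathsf o.$$

*Proof.* The tail bound is Theorem II.11 of Davidson and Szarek (2001). By that bound, we may extend $f$ by constants outside the stated interval. Given $W$, the two forms have means $\operatorname{tr}f(W)/p$ and $0$, and variances $\lesssim1/p$. The Gaussian Poincaré inequality bounds the variance of $\operatorname{tr}f(W)/p$ by $\lesssim1/p^2$.

The mean spectral distribution of $W$ is within Kolmogorov distance $O(p^{-1/4})$ of $\sigma$ (Bai, 1993). Integration by parts therefore gives $\mathbb E\operatorname{tr}f(W)/p=\int f\,d\sigma+\mathsf o$. Chebyshev's inequality finishes the proof. ∎

We apply this lemma to $1$, $\zeta^2$, $y\zeta$, $y^2$ and $u^2$. They meet its hypothesis because, on the stated interval, $\rho\ge\delta^2/2$, and $|U_l|\le Cm$ and $|U_l'|\le Cm^3$ for $l<m$.

The last lemma transfers lower bounds from the spectrahedron to the ball.

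**Lemma 5.** *Let $F$ satisfy (2) with constants $L_0,G_0$ on the symmetric matrices of trace norm at most one. Put $\mu=G_0+2L_0$ and $\tilde F(X)=F(\operatorname{sym}X)-\mu\operatorname{tr}X$. There is a map $X\mapsto X'$ from the ball to the spectrahedron, not depending on $F$, such that $\tilde F(X')\le\tilde F(X)$. Moreover, the gap of $F$ at $X'$ over the spectrahedron is at most the gap of $\tilde F$ at $X$ over the ball.*

*Proof.* Let $S=\operatorname{sym}X$, let $S_+$ be its positive part, and let $\tau=1-\operatorname{tr}S$. Put

$$X'=S_++(1-\operatorname{tr}S_+)e_1e_1^\top.$$

Then $X'-S\succeq0$, so $\|X'-S\|_*=\tau$. Hence $\tilde F(X')-\tilde F(X)\le(G_0-\mu)\tau\le0$.

Let $D=\nabla F(S)$. The gap of $\tilde F$ at $X$ equals

$$\langle D-\mu I,X\rangle+\|\mu I-D\|_{\rm op}=\langle D,S\rangle-\lambda_{\min}(D)+\mu\tau.$$

The gap of $F$ at $X'$ is at most

$$\langle D,X'\rangle-\lambda_{\min}(D)+2L_0\tau\le\langle D,S\rangle-\lambda_{\min}(D)+\mu\tau.\qquad∎$$
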